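# On the ideal non-negative garrotte

Claude

*Autonomous unpublished manuscript*

**Summary.** The non-negative garrotte multiplies each of $p$ least squares coefficients by a factor that is estimated from the data. We ask how close any procedure can come to the prediction risk $R^*$ of the best fixed factors. For orthogonal designs the price of not knowing them is a factor of order $\log p$. We show that the worst price over all designs is exactly of order $\sqrt p$. It is already incurred in a one-way layout, and a garrotte with a quadratic penalty never pays more. The usual garrotte can lose a factor of order $p/\log p$, whatever its initial estimate and tuning parameter. Our main result is that an iterated garrotte with an additive correction, computed by semidefinite programming, has risk at most a constant times $(1+R^*)^2\log p$ on every design of full column rank. No eigenvalue or sparsity condition is needed, and the square cannot be improved. The bound extends to any linear space of commuting smoothers. It fails if the ideal factors are applied to ridge regression instead of least squares.

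*Keywords*: Collinearity; Ideal shrinkage; Linear smoother; Non-negative garrotte; Oracle inequality; Risk inflation

## 1. Introduction

Suppose that we observe
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
where $X=(X_1,\dots,X_p)$ is a fixed matrix of rank $p\geqslant2$. We take $\sigma$ to be known and choose units so that $\sigma=1$. The loss of an estimate $\hat\beta$ is $\|X(\hat\beta-\beta)\|^2$, and its risk is the expected loss. Write $G=X'X$, and let $\circ$ denote the entrywise product.

The non-negative garrotte of Breiman (1995) estimates $\beta$ by $d\circ\hat\beta^{\rm LS}$, where $\hat\beta^{\rm LS}$ is the least squares estimate and $d$ minimizes
$$\tfrac12\|Y-Zd\|^2+n\lambda\sum_jd_j\qquad\text{over }d\geqslant0,\tag{2}$$
with $Z_j=X_j\hat\beta_j^{\rm LS}$. Yuan and Lin (2007) allowed other initial estimates in place of $\hat\beta^{\rm LS}$. They proved that, given a consistent initial estimate, the solution path is consistent on any non-degenerate design, whereas the lasso needs a condition on the correlations. Their simulations also indicate that the garrotte often improves the accuracy of its initial estimate.

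These findings raise the question of how much of the available improvement can be realized. A *fixed* vector of factors $d$ gives an estimate $d\circ\hat\beta^{\rm LS}$ with risk
$$R(d,\beta)=\|X(d\circ\beta-\beta)\|^2+d'Fd,\qquad F=G\circ G^{-1}.$$
An oracle who knew $\beta$ would attain
$$R^*=R^*(\beta)=\min_{d\geqslant0}R(d,\beta).\tag{3}$$
We call this the risk of the *ideal garrotte*. It is the natural target for the method: when $n\lambda=1$, criterion (2) is equivalent to Mallows's unbiased estimate of $R(d,\beta)$ (Xiong, 2010).

If $G=I_p$, then $R^*=\sum_j\beta_j^2/(1+\beta_j^2)$. Donoho and Johnstone (1994) showed that thresholding attains $1+R^*$ up to a factor of order $\log p$, and that this order is the best possible. Gao (1998) gave a corresponding bound for the garrotte. As far as we know, the question has not been studied for general designs.

Existing oracle inequalities do not answer it. Those of Foster and George (1994) hold for every design, but their benchmark is the best subset refitted by least squares, whose risk can be exponentially larger than $R^*$. Bounds for aggregating linear estimators (Dalalyan and Salmon, 2012; Bellec, 2018) pay the logarithm of the number of candidates. After discretizing $d$ this is at least of order $p$, which is the risk of least squares itself. That cost disappears for ordered smoothers (Kneip, 1994; Bellec and Yang, 2019), but the smoothers in definition (3) are neither ordered nor symmetric, and their operator norms are unbounded.

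We find that correlation changes the answer. Over all designs, the largest minimax risk on the set $\{\beta:R^*(\beta)\leqslant r\}$ is
$$\min(p,r^2),$$
up to a factor of order $\log p$. Thus no procedure can match the ideal garrotte in general, but on every design one procedure attains the square of its risk up to that factor. We also determine the worst ratio of attainable to ideal risk up to a constant.

Section 2 treats this ratio. The algorithm that attains the squared ideal risk is the subject of Section 3. Section 4 considers other families of estimators, and Section 5 contains closing remarks. The proofs are in Appendix A. Throughout, $c$ and $C$ denote positive absolute constants.

## 2. Risk inflation

Borrowing the term of Foster and George (1994), we define the risk inflation of a design as
$${\rm RI}(X)=\inf_{\hat\beta}\,\sup_\beta\ \frac{E\|X(\hat\beta-\beta)\|^2}{1+R^*(\beta)},$$
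where the infimum is over all estimators. It depends on $X$ only through $G$ and is unchanged when columns are rescaled. The examples in this section can therefore be realized with centred and standardized predictors for any $n>p$.

A canonical form will be convenient. Put
$$U=G^{1/2},\quad y=U\hat\beta^{\rm LS},\quad\mu=U\beta,\quad\xi=y-\mu,\quad M_d=U\,{\rm diag}(d)\,U^{-1}.$$
Then $\xi\sim\mathcal N(0,I_p)$, and $\|Y-X\gamma\|^2-\|y-U\gamma\|^2$ does not depend on $\gamma$. The estimate $d\circ\hat\beta^{\rm LS}$ corresponds to the fit $M_dy$, and
$$\|M_d\|_{\rm F}^2=d'Fd,\qquad R(d,\beta)=\|(I-M_d)\mu\|^2+\|M_d\|_{\rm F}^2.\tag{4}$$
Here $\|\cdot\|_{\rm F}$ is the Frobenius norm. A matrix norm without a subscript is the operator norm. The property on which our upper bounds rest is that the matrices $M_d$ commute.

### 2.1. Non-negative garrotte, lasso and elastic net

Call a vector $\hat\beta$ *shrinking* if
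$$\hat\beta_jX_j'(Y-X\hat\beta)\geqslant0,\qquad j=1,\dots,p.\tag{5}$$
By the Karush–Kuhn–Tucker conditions, the left-hand side equals $n\lambda d_j$ for the garrotte, whichever initial estimate is used. Every point of every garrotte path is therefore shrinking. The same holds for the lasso, the elastic net and ridge regression, with arbitrary non-negative penalty weights, and for least squares on any subset.

*Theorem 1.* For each sufficiently large $p$ there are a design and a vector $\beta$ such that

(a) $R^*(\beta)\leqslant2\log_2p+6$, and

(b) with probability tending to 1 as $p\to\infty$, every shrinking vector has loss at least $p/3$.

Part (b) holds simultaneously for all shrinking vectors. It applies even if the initial estimate and the tuning parameter are chosen with knowledge of both $Y$ and $\beta$. It also shows that the ideal subset has risk of order $p$ in this example. The design is extremely collinear, but theorem 4 will show that risk of order $\log^3p$ is attainable on it.

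### 2.2. Arbitrary estimators

A polynomial loss is unavoidable for any estimator, even on a familiar design. Consider the one-way layout with one observation per group and group 1 as the baseline. Thus $n=p$, $X_1=(1,\dots,1)'$ and $X_j=e_j$ for $j\geqslant2$, where $e_j$ is the $j$th co-ordinate vector.

*Theorem 2.* For this design and $2\leqslant r\leqslant p$,
$$\inf_{\hat\beta}\ \sup_{\beta:R^*(\beta)\leqslant r}E\|X(\hat\beta-\beta)\|^2\geqslant c\min(p,\ r^2+r\log p).\tag{6}$$

The term $r\log p$ is the usual cost of locating large effects. The term $r^2$ arises because the contrasts $Y_j-Y_1$ all contain the baseline mean. When that mean is of order $\sqrt r$, the oracle can use it to reproduce about $r^2$ treatment means of unit size, at a variance of order $1/r$ each. A statistician must estimate those means one by one.

### 2.3. Garrotte with a quadratic penalty

Taking $r=\max(2,\sqrt p)$ in theorem 2 gives ${\rm RI}(X)\geqslant c\sqrt p$. To match this bound, we penalize the factors by the variance that they induce:
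$$\hat d=\arg\min_{d\geqslant0}\ \bigl(\|Y-Zd\|^2+2\sqrt p\;d'Fd\bigr).\tag{7}$$
This is a single non-negative least squares problem.

*Theorem 3.* For every design and every $\beta$,
$$E\|X(\hat d\circ\hat\beta^{\rm LS}-\beta)\|^2\leqslant7\sqrt p\,(1+R^*).$$
Consequently $c\sqrt p\leqslant\sup_X{\rm RI}(X)\leqslant7\sqrt p$.

## 3. Algorithm

When $R^*$ is small, theorem 3 is far from the lower bound (6), which then depends on $p$ only logarithmically. We now close this gap up to a factor $\log p$.

Two devices come from the theory of adaptive filtering (Juditsky and Nemirovski, 2009; Ostrovsky *et al.*, 2016; Ostrovskii, 2024), which is the closest earlier work in method. One is to compare the estimate with the *square* of the oracle smoother. The other, which we also use for theorem 3, is to commute the oracle past the fitted smoother. That theory also gives bounds that are polynomial in the oracle's risk. Its smoothers are convolutions, however, and the noise is controlled by an $l_1$-norm in the orthonormal Fourier basis. Our smoothers are diagonal in a basis that may be arbitrarily ill conditioned, so a substitute for the $l_1$-ball is needed.

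Define $\Omega=\frac12(G+G\circ F^{-1})$ and the convex sets
$$\mathcal D(r)={\rm conv}\{a\circ a:\ a'Fa\leqslant r\},\qquad \mathcal B={\rm conv}\{a\circ\gamma:\ a'Fa\leqslant1,\ \gamma'\Omega\gamma\leqslant1\}.$$
When $G=I_p$, the set $\mathcal D(r)$ is Breiman's constraint set $\{d\geqslant0:\sum_jd_j\leqslant r\}$ and $\mathcal B$ is the unit $l_1$-ball. Both sets have semidefinite representations for any design:

(a) $\mathcal D(r)$ consists of the diagonals of the positive semidefinite matrices $W$ with ${\rm tr}(FW)\leqslant r$;

(b) $\mathcal B$ consists of the diagonals of the matrices $V$ for which $F^{1/2}V\Omega^{1/2}$ has nuclear norm at most 1.

The next lemma shows that $\mathcal B$ is large enough to absorb the error that a garrotte inherits from its initial estimate, and yet is no more correlated with noise than an $l_1$-ball.

*Lemma 1.* The following statements hold for every design.

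(a) If $d\in\mathcal D(r)$ and $\gamma\in\mathbb R^p$, then $d\circ\gamma\in r\|X\gamma\|\,\mathcal B$.

(b) For any fixed $p\times p$ matrix $T$ with $\|T\|\leqslant1$ and any $t>0$,
$$P\Bigl(\sup_{\theta\in\mathcal B}\xi'TU\theta>t\Bigr)\leqslant2p\exp(-t^2/4).$$

We therefore fit a garrotte together with an additive correction from a multiple of $\mathcal B$, and use the result as the next initial estimate. Each pass reduces the error bound and so permits a smaller correction.

### 3.1. Algorithm—iterated garrotte

Let $\ell=\{8\log(2p)\}^{1/2}$. Let $\mathcal R=\{1,2,4,\dots,r_{\max}\}$, where $r_{\max}$ is the first term of this sequence with $18r_{\max}\ell\geqslant3\sqrt p$. Carry out steps 1–4 for each $r\in\mathcal R$, and then step 5.

*Step 1*: set $\tilde\beta=\hat\beta^{\rm LS}$ and $\rho=3\sqrt p$.

*Step 2*: if $\rho\leqslant18r\ell$, record $\hat\beta^{[r]}=\tilde\beta$ and stop for this value of $r$.

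*Step 3*: minimize $\|Y-X(d\circ\tilde\beta+\theta)\|^2$ over $d\in\mathcal D(r)$ and $\theta\in r\rho\,\mathcal B$.

*Step 4*: replace $\tilde\beta$ by the minimizing $d\circ\tilde\beta+\theta$, replace $\rho$ by $3(r\ell\rho)^{1/2}$ and return to step 2.

*Step 5*: let $\hat r$ be the smallest $r\in\mathcal R$ such that $\|X(\hat\beta^{[r]}-\hat\beta^{[s]})\|\leqslant36s\ell$ for all $s\in\mathcal R$ with $s\geqslant r$. Output $\hat\beta^{\rm IG}=\hat\beta^{[\hat r]}$.

Step 3 is a projection on a compact convex set, so the updated estimate is unique. Step 4 replaces $\rho/(9r\ell)$ by its square root. The whole procedure therefore solves $O(\log p\,\log\log p)$ semidefinite programmes, with matrices of order $O(p)$. Step 5 is the method of Lepski (1991). The same data are used at every pass.

*Theorem 4.*

(a) For every design of rank $p$ and every $\beta\in\mathbb R^p$,
$$E\|X(\hat\beta^{\rm IG}-\beta)\|^2\leqslant C(1+R^*)^2\log p.\tag{8}$$

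(b) Let $1/\kappa$ be the smallest eigenvalue of $G$ after rescaling to unit diagonal. If $\mathcal D(r)$ in step 3 is enlarged to the convex hull of $\mathcal D(r)\cup\{d\geqslant0:\kappa\,d'Fd\leqslant r^2\}$, then the bound improves to
$$C\{1+R^*\min(R^*,\kappa)\}\log p.$$

Theorem 2 with $r=\sqrt p$ shows that the exponent 2 in inequality (8) cannot be lowered, even if any fixed power of $\log p$ is allowed. With $r=2$ it shows that the logarithm cannot be deleted. By part (b), a single estimator satisfies inequality (8) and also recovers the classical order $(1+R^*)\log p$ whenever $\kappa$ is bounded.

## 4. Other families of estimators

### 4.1. Commuting smoothers

The proof of inequality (8) does not require the smoothers to be diagonalizable.

*Theorem 5.* Let $\mathcal A$ be any linear space of mutually commuting real $p\times p$ matrices, and let $y\sim\mathcal N(\mu,I_p)$. There is an estimator $\hat\mu$, depending only on $y$ and $\mathcal A$, such that for all $\mu$
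$$E\|\hat\mu-\mu\|^2\leqslant C\Bigl(1+\min_{M\in\mathcal A}E\|My-\mu\|^2\Bigr)^2\log p.$$

For example, $\mathcal A$ may consist of all polynomials in one arbitrary matrix, such as the adjacency matrix of a directed graph.

### 4.2. Ridge regression as the initial estimate

Ridge regression is one of the initial estimates that were proposed by Yuan and Lin (2007). For fixed $\tau>0$, let $R^*_\tau(\beta)$ be defined as in equation (3), with $(G+\tau I)^{-1}X'Y$ in place of $\hat\beta^{\rm LS}$. The associated smoothers need not commute, and then there may be no useful oracle inequality at all.

*Theorem 6.* For every $p\geqslant2$ and $\tau>0$ there is a design of rank $p$ with columns of unit length for which
$$\inf_{\hat\beta}\ \sup_{\beta:R^*_\tau(\beta)\leqslant2}E\|X(\hat\beta-\beta)\|^2=p.$$

In particular, commutativity cannot be dropped from theorem 5, even for spaces of dimension $p$.

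## 5. Conclusion

We have measured how far the ideal garrotte lies beyond the reach of real estimators. In the worst case the ratio of the risks is of order $\sqrt p$. Nevertheless, the square of the ideal risk is attainable up to a logarithm on every design, although no choice of initial estimate enables the usual garrotte to attain it.

One gap remains. For $2\leqslant r\leqslant p$, the worst minimax risk over $\{R^*\leqslant r\}$ lies between constant multiples of
$$\min(p,\ r^2+r\log p)\qquad\text{and}\qquad\min(p,\ r\sqrt p,\ r^2\log p).$$
These agree in order when $r$ is bounded or $r\geqslant\sqrt p$, and they never differ by more than a factor of order $\log p$. We have not determined the exact order in between. Our results concern prediction only: the iterated garrotte need not be sparse, its constants were chosen to simplify the proof and we have not studied it numerically.

## Appendix A

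Except in Section A.6, $\mathcal A=\{M_d:d\in\mathbb R^p\}$. Let $f_1,\dots,f_p$ be the columns of $F^{-1/2}$ and put $E_k=M_{f_k}$. By equation (4), the $E_k$ form an orthonormal basis of $\mathcal A$ for the Frobenius inner product $\langle\cdot,\cdot\rangle$. In the proofs of the upper bounds, $d^*$ attains the minimum in equation (3), and
$$M=M_{d^*},\qquad A=I-M,\qquad h=A\mu.$$
These quantities are not random, and $R^*=\|h\|^2+\|M\|_{\rm F}^2$.

### A.1. Proof of theorem 1

Let $P_S$ be the orthogonal projector on the span of $\{X_j:j\in S\}$. We first show that every shrinking vector satisfies
$$X\hat\beta\in{\rm conv}\{P_SY:S\subseteq\{1,\dots,p\}\}.\tag{9}$$
This is essentially an observation of Leamer and Chamberlain (1976).

Let $S$ be the support of $\hat\beta$, and let $K$ be diagonal with entries $k_j=X_j'(Y-X\hat\beta)/\hat\beta_j\geqslant0$ for $j\in S$. Then $X\hat\beta=X_S(G_{SS}+K)^{-1}X_S'Y$, which is $P_SY$ if $K=0$. If $k_j>0$, let $K_0$ be $K$ with this entry set to 0, and put $B=(G_{SS}+K_0)^{-1}$. The Sherman–Morrison formula gives
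$$(G_{SS}+K)^{-1}=(1-t)B+t\Bigl(B-\frac{Be_je_j'B}{B_{jj}}\Bigr),\qquad t=\frac{k_jB_{jj}}{1+k_jB_{jj}}\in(0,1).$$
The matrix in large parentheses is obtained by deleting row and column $j$ from $G_{SS}+K_0$, inverting and padding with zeros. Induction on the number of positive $k_j$ proves statement (9).

To construct the design, take $n=p$, let $m$ be the least integer with $4^{m-1}\geqslant p$ and assume that $m<p$. Define a matrix $J$ by
$$Je_i=2e_{i+1}\ \ (i<m),\qquad Je_i=2^{-m}e_{i+1}\ \ (m\leqslant i<p),\qquad Je_p=0.$$
Put $\nu=\sum_{i\leqslant m}2^{i-1}e_i$. Then $(I-J)\nu=e_1-\frac12e_{m+1}$, so
$$\|(I-J)\nu\|^2+\|J\|_{\rm F}^2\leqslant\tfrac54+4(m-1)+\tfrac14<2\log_2p+6.\tag{10}$$
For $\eta>0$, the triangular matrix $J_\eta=J+\eta\,{\rm diag}(1,\dots,p)$ has the distinct eigenvalues $d_j=\eta j$. Let the columns of $X$ be corresponding eigenvectors, and let $\beta=X^{-1}\nu$. The factors $d_j$ are positive and give the fit $J_\eta Y$. Inequality (10) therefore yields part (a) for all small $\eta$.

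Let $\Pi_s$ be the projector on the last $s$ co-ordinates. The range of $P_S$ is invariant under $J_\eta$. Hence any limit point of $P_S$ as $\eta\to0$ projects on a $J$-invariant subspace of dimension $s=|S|$. Because $J$ is nilpotent, this subspace is contained in $\ker J^s$, which is the range of $\Pi_s$. It follows that $P_S\to\Pi_{|S|}$. Fix $\eta$ so small that part (a) holds and $\|P_S-\Pi_{|S|}\|\leqslant1/p$ for every $S$.

By statement (9), every shrinking fit is within distance $\|Y\|/p$ of a vector $w\circ Y$ with $0\leqslant w_1\leqslant\dots\leqslant w_p\leqslant1$. This distance tends to 0 in probability, since $E\|Y\|^2=O(p)$. Put $a=2^{m-1}$ and $V=\sum_{i>m}\varepsilon_i^2$. For every such $w$,
$$\|w\circ Y-\nu\|^2\geqslant(w_mY_m-a)^2+w_m^2V\geqslant\Bigl(\frac{Y_m^2}{a^2V}+\frac1{a^2}\Bigr)^{-1},$$
where the last step minimizes over $w_m$. Now $a^2\geqslant p$, while $Y_m/a$ and $V/p$ tend to 1 in probability. The right-hand side is thus at least $\{\frac12-o_P(1)\}p$, and part (b) follows.

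### A.2. Proof of theorem 2

Write $\nu=X\beta$ for the vector of group means. Here $\hat\beta_1^{\rm LS}=Y_1$ and $\hat\beta_j^{\rm LS}=Y_j-Y_1$ for $j\geqslant2$. If $d_1=0$, then
$$R(d,\beta)=\nu_1^2+\sum_{j\geqslant2}\bigl[\{d_j(\nu_j-\nu_1)-\nu_j\}^2+2d_j^2\bigr].\tag{11}$$

Let $a=(r/2)^{1/2}$ and $t=\min[1,r/\{8(p-1)\}^{1/2}]$. Fix $\nu_1=-a$, and draw $\nu_2,\dots,\nu_p$ independently and uniformly from $\{0,t\}$. The choice $d_j=\nu_j/(\nu_j+a)$ in equation (11) shows that
$$R^*\leqslant a^2+2(p-1)t^2/a^2\leqslant r.$$
Under this prior, any estimate of $\nu_j$ errs by at least $t/2$ with probability at least $\Phi(-t/2)>0.3$, because $\Phi(-t/2)$ is the Bayes error for testing the two values. The Bayes risk is therefore at least $0.3(p-1)t^2/4\geqslant c\min(p,r^2)$.

This proves inequality (6) if $r\geqslant\log p$ or if $p$ is below any fixed bound. In the remaining case, put $s=\lfloor r/2\rfloor$ and $q=\lfloor(p-1)/s\rfloor$. We may assume that $q\geqslant\sqrt p\geqslant4$.

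Choose $s$ disjoint blocks of $q$ indices from $\{2,\dots,p\}$. Independently in each block, set one uniformly chosen mean equal to $u=\frac12(\log q)^{1/2}$. Set all other means, including $\nu_1$, to 0. Taking $d$ to be the indicator of the non-zero means gives $R^*\leqslant2s\leqslant r$.

Two alternatives within a block have Kullback–Leibler divergence $u^2$ and squared distance $2u^2$. By Fano's inequality, any rule misidentifies the location with probability at least $1-(u^2+\log2)/\log q\geqslant\frac14$. Apply this to the alternative nearest to a given estimate. Each block then contributes at least $u^2/8$ to the Bayes risk, for a total of $s\log(q)/32\geqslant cr\log p$. The two bounds together give inequality (6).

### A.3. Proof of theorem 3

Put $\alpha=2\sqrt p$, $\hat M=M_{\hat d}$ and $D=\hat M-M$. The matrix $\hat M$ minimizes the quadratic function $Q(N)=\|y-Ny\|^2+\alpha\|N\|_{\rm F}^2$ over a convex set that contains $M$. Hence
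$$Q(M)\geqslant Q(\hat M)+\|Dy\|^2+\alpha\|D\|_{\rm F}^2.$$
Expanding the residual sums of squares gives
$$\|\hat My-\mu\|^2\leqslant\|My-\mu\|^2+\alpha\|M\|_{\rm F}^2+2\xi'Dy-\|Dy\|^2-\alpha\|D\|_{\rm F}^2.\tag{12}$$
Since $D$ and $M$ commute, $Dy=MDy+DAy$. Completing squares, and expanding $D$ in the basis $E_k$, we obtain
$$2\xi'MDy-\|Dy\|^2\leqslant\|M'\xi\|^2,\qquad 2\xi'DAy-\alpha\|D\|_{\rm F}^2\leqslant\frac1\alpha\sum_k(\xi'E_kAy)^2.$$

Now $Ay=h+A\xi$. The formula for the second moment of a Gaussian quadratic form gives
$$E(\xi'E_kAy)^2\leqslant\|E_kh\|^2+\{{\rm tr}(E_kA)\}^2+2\|E_kA\|_{\rm F}^2.$$
We have $\|E_kh\|\leqslant\|h\|$ and $\|E_kA\|_{\rm F}\leqslant\|A\|$. By Bessel's inequality, $\sum_k\{{\rm tr}(E_kA)\}^2\leqslant\|A\|_{\rm F}^2\leqslant p\|A\|^2$. Writing $v=\|M\|_{\rm F}^2$ and using $\|A\|^2\leqslant2+2v$, we find that
$$\sum_kE(\xi'E_kAy)^2\leqslant p(\|h\|^2+6+6v).$$
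Taking expectations in inequality (12) now yields
$$E\|\hat My-\mu\|^2\leqslant\|h\|^2+2v+\sqrt p\,(\tfrac12\|h\|^2+3+5v)\leqslant7\sqrt p\,(1+R^*).$$
The lower bound on $\sup_X{\rm RI}(X)$ was derived in Section 2.3.

### A.4. Proof of lemma 1

Let $L=\sum_kE_k'E_k$ and $H=\{(I+L)/2\}^{1/2}$. Since $\sum_kf_kf_k'=F^{-1}$,
$$\sum_k\|E_kU\gamma\|^2=\sum_k(f_k\circ\gamma)'G(f_k\circ\gamma)=\gamma'(G\circ F^{-1})\gamma.$$
Thus $\|HU\gamma\|^2=\gamma'\Omega\gamma$. In canonical form, $\mathcal D(r)$ and $\mathcal B$ become
$$\begin{aligned}\mathcal M(r)&={\rm conv}\{N^2:\ N\in\mathcal A,\ \|N\|_{\rm F}^2\leqslant r\},\\ \mathcal C&={\rm conv}\{Nw:\ N\in\mathcal A,\ \|N\|_{\rm F}\leqslant1,\ \|Hw\|\leqslant1\},\end{aligned}\tag{13}$$
in the sense that $\mathcal M(r)=\{M_d:d\in\mathcal D(r)\}$ and $\mathcal C=U\mathcal B$. The set $\mathcal C$ is convex and symmetric about 0.

For $N\in\mathcal A$ and $v\in\mathbb R^p$, commutativity and Bessel's inequality give
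$$\sum_k\|E_kNv\|^2=\sum_k\|NE_kv\|^2=\sum_i\sum_k\langle E_k,\,N'e_iv'\rangle^2\leqslant\sum_i\|N'e_i\|^2\|v\|^2=\|N\|_{\rm F}^2\|v\|^2.$$
Also $\|Nv\|\leqslant\|N\|_{\rm F}\|v\|$. Therefore
$$\|HNv\|\leqslant\|N\|_{\rm F}\|v\|.$$
It follows that $N^2v=N(Nv)$ belongs to $\|N\|_{\rm F}^2\|v\|\,\mathcal C$. Taking convex combinations proves part (a).

For part (b), put $\zeta=T'\xi$, so that $E(\zeta\zeta')\preceq I$. Let $\Gamma$ be the matrix whose $k$th row is $\zeta'E_kH^{-1}$. By equation (13),
$$\sup_{z\in\mathcal C}\zeta'z=\|\Gamma\|.$$
On the one hand, $E(\Gamma'\Gamma)\preceq H^{-1}LH^{-1}\preceq2I$. On the other hand, for a vector $a$ and $N=\sum_ka_kE_k$,
$$a'E(\Gamma\Gamma')a=E\|H^{-1}N'\zeta\|^2\leqslant2\|N\|_{\rm F}^2=2\|a\|^2,$$
because $H^2\succeq I/2$.

We use the following result (Tropp (2012), theorem 1.5). If an $m_1\times m_2$ matrix $\Gamma$ is a linear function of a standard Gaussian vector, and $\|E(\Gamma'\Gamma)\|$ and $\|E(\Gamma\Gamma')\|$ are at most $s^2$, then
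$$P(\|\Gamma\|\geqslant t)\leqslant(m_1+m_2)\exp\{-t^2/(2s^2)\}.\tag{14}$$
With $m_1=m_2=p$ and $s^2=2$, this proves part (b).

### A.5. Proof of theorem 4

We prove both parts together. Put $r^*=R^*$ for part (a) and $r^*=\min\{R^*,(\kappa R^*)^{1/2}\}$ for part (b). Call $M_d$ *allowed* if $d$ is feasible in step 3. For $r\geqslant\max(1,r^*)$ we claim that

(i) $\sqrt{R^*}\leqslant r$,

(ii) every allowed $N$ commutes with $M$ and satisfies $Nv\in r\|v\|\,\mathcal C$ for all $v$, and

(iii) some allowed $N_0$ satisfies $\|\mu-N_0\mu\|\leqslant3r/2$.

For part (a), fact (i) is immediate and fact (ii) follows from lemma 1, part (a). For fact (iii), take $N_0=M^2$. Then
$$\|\mu-M^2\mu\|=\|(I+M)h\|\leqslant\|h\|+\|M\|_{\rm F}\|h\|\leqslant\sqrt{R^*}+R^*/2\leqslant3r/2.$$

For part (b), fact (i) holds because $\kappa\geqslant1$. The eigenvalues of $M_d$ are the $d_j$, so $\|M_d\|_{\rm F}^2\geqslant\|d\|^2$ and hence $F\succeq I$. The Schur product theorem gives $G\circ F^{-1}\preceq G\circ I\preceq\kappa G$. Thus $\Omega\preceq\kappa G$, which implies fact (ii) for the added factors, and then for the convex hull. If $r\geqslant R^*$, fact (iii) holds as before. Otherwise $r^2\geqslant\kappa R^*$ and we take $N_0=M$.

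*An event of high probability.* Let $s_1,\dots,s_p$ be the singular values of $M$. Let $P$ be the projector on the span of the left singular vectors with $s_i\leqslant1$. Then $\|PM\|\leqslant1$, so $\|PA\|\leqslant2$. The matrix $K=I-PA=(I-P)+PM$ satisfies
$$\|K\|_{\rm F}^2=\sum_i\min(1,s_i^2)\leqslant R^*.$$
Let $\mathcal E$ be the event on which
$$\sup_{z\in\mathcal C}\xi'Pz\leqslant\ell,\qquad\sup_{z\in\mathcal C}\xi'PAz\leqslant2\ell,\qquad\|K'\xi\|\leqslant\ell\sqrt{R^*},\qquad\|\xi\|\leqslant3\sqrt p.$$
By lemma 1, part (b), each of the first two conditions fails with probability at most $1/(2p)$. The function $\xi\mapsto\|K'\xi\|$ has mean and Lipschitz constant at most $\|K\|_{\rm F}$. Since $\ell\geqslant3$, Gaussian concentration bounds the failure probability of the third condition by $\exp(-\ell^2/8)=1/(2p)$. It bounds that of the fourth by $\exp(-2p)\leqslant1/(2p)$. Hence $\mathcal E^{\rm c}$ has probability at most $2/p$. The event $\mathcal E$ depends neither on $r$ nor on the pass.

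*One pass.* Assume that $\mathcal E$ occurs and $r\geqslant\max(1,r^*)$. Suppose that step 3 is entered with $\rho>18r\ell$ and
$$U\tilde\beta=\mu+\delta,\qquad\|\delta\|\leqslant\rho.$$
The vector $\delta$ may depend on $\xi$ in any way. The new fit $\hat\mu$ is the projection of $y$ on the convex set
$$\{N(\mu+\delta)+z:\ N\text{ allowed},\ z\in r\rho\,\mathcal C\}.$$
By fact (ii), this set contains $\mu_0=N_0\mu=N_0(\mu+\delta)-N_0\delta$. Put $\Delta=\hat\mu-\mu_0$. The projection inequality, fact (iii) and the identity $I=K+PA$ give
$$\|\Delta\|^2\leqslant(y-\mu_0)'\Delta\leqslant\tfrac32r\|\Delta\|+\xi'K\Delta+\xi'PA\Delta.\tag{15}$$
By fact (i), $\xi'K\Delta\leqslant r\ell\|\Delta\|$.

To bound the last term, write $\hat\mu=N(\mu+\delta)+z$. Since $A$ commutes with $N$ and $N_0$,
$$A\Delta=(N-N_0)h+A(N\delta+z).$$
This identity removes $\mu$, which may be arbitrarily large. Because $\|h\|\leqslant r\leqslant\rho$, fact (ii) places both $(N-N_0)h$ and $N\delta+z$ in $2r\rho\,\mathcal C$. On $\mathcal E$ it follows that $\xi'PA\Delta\leqslant6r\ell\rho$.

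As $\ell\geqslant3$, inequality (15) now gives $\|\Delta\|^2\leqslant\frac32r\ell\|\Delta\|+6r\ell\rho$. Therefore
$$\|\hat\mu-\mu\|\leqslant\|\Delta\|+\tfrac32r\leqslant2r\ell+(6r\ell\rho)^{1/2}\leqslant3(r\ell\rho)^{1/2}.$$
The last step uses $\rho>18r\ell$ and $2/\sqrt{18}+\sqrt6<3$.

Thus step 4 preserves the inequality $\|U\tilde\beta-\mu\|\leqslant\rho$, which holds at step 1 because $\|\xi\|\leqslant3\sqrt p$. We conclude that, on $\mathcal E$,
$$\|U\hat\beta^{[r]}-\mu\|\leqslant18r\ell\tag{16}$$
for every $r\in\mathcal R$ with $r\geqslant r^*$. The same bound holds for $r=r_{\max}$ whatever the value of $r^*$, since $\hat\beta^{[r_{\max}]}=\hat\beta^{\rm LS}$.

*The choice of $r$.* Let $r_0$ be the smallest element of $\mathcal R$ that is at least $r^*$, or $r_{\max}$ if there is none. Then $r_0\leqslant\max(1,2r^*)$. On $\mathcal E$, inequality (16) shows that $r_0$ passes the test in step 5. Hence $\hat r\leqslant r_0$ and
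$$\|U\hat\beta^{\rm IG}-\mu\|\leqslant36r_0\ell+18r_0\ell=54r_0\ell.$$

For every outcome we also have $\|U\hat\beta^{\rm IG}-y\|\leqslant12\sqrt p$. Indeed, this distance is 0 if $r_{\max}=1$, and otherwise it is at most $36r_{\max}\ell<12\sqrt p$. Since $\|\xi\|^2$ has mean $p$ and variance $2p$, the Cauchy–Schwarz inequality gives $E(\|\xi\|^2;\mathcal E^{\rm c})\leqslant4$. The contribution of $\mathcal E^{\rm c}$ to the risk is therefore at most $288p\cdot2/p+8=584$. Altogether,
$$E\|X(\hat\beta^{\rm IG}-\beta)\|^2\leqslant54^2\ell^2\max(1,2r^*)^2+584,$$
which proves both parts.

### A.6. Proof of theorem 5

Take any Frobenius orthonormal basis $E_k$ of $\mathcal A$. Define $H$, $\mathcal M(r)$ and $\mathcal C$ as in Section A.4, and run the algorithm in canonical form with $\ell^2=12\log(2p)$. Let $M$ minimize the risk over $\mathcal A$, and let $R^*$ be that minimum.

From equation (13) onwards, the proof of lemma 1 used only orthonormality and commutativity. The one change is that $\Gamma$ now has up to $p^2$ rows. At $t=\ell$, bound (14) is at most $(p+p^2)(2p)^{-3}\leqslant1/(2p)$, as required. Every element of $\mathcal M(r)$ commutes with $M$, so facts (i)–(iii) hold with $N_0=M^2$. The proof of theorem 4, part (a), now applies unchanged.

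### A.7. Proof of theorem 6

Let $\mathbf 1=(1,\dots,1)'$ and $G=(1-\eta)\mathbf 1\mathbf 1'+\eta I$, with $0<\eta<1$. This matrix has eigenvalue $g=p(1-\eta)+\eta$ in the direction $\mathbf 1$, and its other eigenvalues equal $\eta$. The ridge estimate has mean $S\beta$ and covariance $V$, where $S=(G+\tau I)^{-1}G$ and $V=(G+\tau I)^{-2}G$.

For $\beta$ near $\mathbf 1$, the factors $d_j(\beta)=\beta_j/(S\beta)_j$ are positive and remove the bias. The resulting risk is $d(\beta)'(G\circ V)d(\beta)$. At $\beta=\mathbf 1$ it equals
$$1+(p-1)\Bigl\{\frac{\eta(g+\tau)}{g(\eta+\tau)}\Bigr\}^2,$$
which is less than 2 for small $\eta$. The function $d(\beta)$ is continuous near $\mathbf 1$ and homogeneous of degree 0. Hence $R_\tau^*\leqslant2$ on a non-empty open cone.

The image of this cone under $U$ contains a cube of side $2t$ for every $t>0$. On such a cube, the van Trees inequality with independent squared cosine priors gives Bayes risk at least $p/(1+\pi^2/t^2)$. Letting $t\to\infty$ gives the lower bound $p$, and least squares attains it.
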